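# NEURAL ASSOCIATIVE MEMORY WITH PAIRWISE AND THREE-WISE DECORRELATED PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binomial theory of the Willshaw associative memory has been justified for completely random address patterns. This work asks how much of that randomness is needed. Addresses with $k$ active units out of $m$ are drawn independently from an arbitrary *$d$-decorrelated* ensemble, in which no set of at most $d$ units is jointly active more often than by chance. The setting is one-step retrieval from pattern parts with fixed output noise $\epsilon$, polynomially sparse contents, and $\gamma\ln m\le k\le m^{1-\gamma}$ for fixed $\gamma>0$. For hetero-association and fixed $d\ge2$, every such ensemble stores at least $(1-o(1))\min\{M_B,\ \epsilon\max(m,(m/k)^d)\}$ associations, where $M_B$ is the binomial prediction. Examples match this bound, including its constant, if $m$ and $k$ are powers of two and either $d=2$ or $k\le\sqrt m$. In symmetric networks of size $n$, therefore, $d=3$ always gives the binomial capacity, whereas $d=2$ has a sharp threshold at $k^*=\sqrt{n\ln n/(2\epsilon)}$. Along powers of two with $k/\ln n\to\infty$, the worst-case information capacity jumps at $k^*$ from zero to its full value, although all central moments of the dendritic potentials approach the binomial ones on both sides. For auto-association $d=3$ still suffices, but $d=2$ can fall short of the binomial prediction even above $k^*$.

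**Key words.** Willshaw model, storage capacity, limited independence, combinatorial design, Bloom filter

**AMS subject classifications.** 92B20, 60C05, 68P20

## 1. Introduction

An *associative memory* stores pairs of patterns and returns the content pattern of a pair when it is given a part of the address pattern. In the *Willshaw model* [16, 14], the pairs are superimposed in a matrix of binary synapses. For logarithmic pattern activity the model stores $\ln2$ bits per synapse. For larger activity most synapses become potentiated, and the compressed matrix can store one bit per bit of physical memory [11].

These values come from a *binomial approximation* that treats the synapses of a neuron as independent. Knoblauch [10] computed the exact Willshaw-Palm distribution of the dendritic potentials, extending [14, 4]. For independent pattern components he showed that all its central moments approach the binomial ones if the address activity satisfies $k\le m^{1-\gamma}$. Later rigorous work treats independent components and random block codes [6], as well as higher-order synapses [13]. Correlated patterns have been compared by simulation [12].

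Complete randomness is a strong hypothesis. An encoder can be designed or tested for correlations between two or three units, but hardly for correlations between all $k$ active units. Yet a retrieval error is an event of polynomially small probability that involves all units of the cue. It is therefore unclear whether conditions of bounded order can guarantee the binomial capacity. It is also unclear whether convergence of the moments is enough to certify it.

The closest results concern Bloom filters and group testing, where one also asks whether a set is covered by a union of other sets. Kirsch and Mitzenmacher [9] showed that double hashing preserves the limiting error rate of a Bloom filter with constant $k$ and constant load. Dillinger and Manolios [5] studied double and triple hashing and identified coinciding index sets as a source of errors. Inan et al. [7] obtained order-optimal bounds for Reed-Solomon codes. For general designs, Barg and Mazumdar [1] bounded the covering probability by moments of the overlap of two sets. For a 2-design and $t$ superimposed sets, their bound is
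$$\frac{t}{m-1}\Big(\frac{m-k}{m-kt}\Big)^2 .$$
Their bounds require $t<m/k$, which corresponds to a memory load below $1-1/e$ and excludes dense potentiation.

Here I determine how far the randomness assumed in [10] can be reduced. The results hold in the parameter range (2.1), and the capacities refer to one-step retrieval from pattern parts. In symmetric networks, decorrelation of triples suffices. For hetero-association, decorrelation of pairs suffices above $k^*=\sqrt{n\ln n/(2\epsilon)}$. Below $k^*$, for powers of two with $k/\ln n\to\infty$, there are pairwise decorrelated ensembles that pass the moment test of [10] and have vanishing information capacity.

Section 2 describes the model. Section 3 bounds the relative error of the binomial approximation for arbitrary decorrelated ensembles, and also proves an ordering of error probabilities conjectured in [10]. Section 4 derives the worst-case capacity for hetero-association. Section 5 treats auto-association.

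## 2. The network model

### 2.1. Storage and retrieval

We identify binary patterns with their sets of active units. The network stores independent pairs $(\mathbf u^\mu,\mathbf v^\mu)$, $\mu=0,\dots,M$. Each address $\mathbf u^\mu$ is drawn from an *ensemble* $\mathcal E$, that is, a probability distribution on the $k$-subsets of $m$ units.

For *hetero-association*, the content $\mathbf v^\mu$ is an independent uniform $l$-subset of $n$ units. The network is *symmetric* if $m=n$ and $k=l$. For *auto-association*, which is considered only in sections 3.3 and 5, we take $\mathbf v^\mu=\mathbf u^\mu$.

The synapse $A_{ij}$ equals 1 if $i\in\mathbf u^\mu$ and $j\in\mathbf v^\mu$ for some $\mu$, and 0 otherwise. We always retrieve pair 0, so that $M$ counts the interfering pairs. The *cue* $\tilde{\mathbf u}$ is a uniform subset of $\mathbf u^0$ of size $z=\lceil\lambda k\rceil$. Neuron $j$ fires if its dendritic potential $\sum_{i\in\tilde{\mathbf u}}A_{ij}$ equals $z$.

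Write $p=k/m$, $q=l/n$, and $L=\ln m$. Throughout, $\lambda\in(0,1]$ and $\epsilon,\gamma\in(0,1)$ are fixed, $m\to\infty$, and
$$\gamma L\le k\le m^{1-\gamma},\qquad m^{-1/\gamma}\le q\le m^{-\gamma}.\tag{2.1}$$
The symbol $\tilde O$ hides a factor bounded by a fixed power of $L$. All estimates are uniform in the ensemble. The binomial probability is $p_B(x;N,P)=\binom NxP^x(1-P)^{N-x}$, and $\mathrm{ld}=\log_2$.

### 2.2. Errors and capacities

The interfering pairs produce the *memory load* $p_1$, where
$$p_0=1-p_1=(1-pq)^M=e^{-\tau},\qquad \tau=\tau(M):=-M\ln(1-pq)\sim Mpq .$$
All units of $\mathbf v^0$ fire. Let $p_{01}$ be the probability that a uniformly chosen unit outside $\mathbf v^0$ fires. It is nondecreasing in $M$. As in [10], we allow $\epsilon l$ errors on average and define the *pattern capacity*
$$M_\epsilon=\max\{M:\ p_{01}\le p_{01\epsilon}\},\qquad p_{01\epsilon}:=\frac{\epsilon l}{n-l}\sim\epsilon q .$$
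To leading order a retrieved pattern carries $l\,\mathrm{ld}(n/l)$ bits. The *network*, *information*, and *synaptic capacities* are accordingly
$$C_\epsilon=\frac{M_\epsilon\,l\,\mathrm{ld}(n/l)}{mn},\qquad C^I_\epsilon=\frac{C_\epsilon}{I(p_1)},\qquad C^S_\epsilon=\frac{C_\epsilon}{\min(p_0,p_1)} .\tag{2.2}$$
Here $I$ is the binary entropy, and the load is taken at $M=M_\epsilon$.

### 2.3. The binomial prediction

The binomial theory replaces $p_{01}$ by $p_1^z$. Let $M_B$ be the real number $M$ at which $p_1^z=p_{01\epsilon}$, and let $\tau_B=\tau(M_B)$. Put $\Lambda=-\ln p_{01\epsilon}$.

By (2.1), $\Lambda=\Theta(L)$ and $\Lambda/z=O(1)$. Hence the predicted load $e^{-\Lambda/z}$ and $\tau_B$ are bounded away from zero, and
$$\tau_B=\ln(z/\Lambda)+O(1).\tag{2.3}$$

We say that an ensemble *attains the binomial capacity* if $\tau(M_\epsilon)-\tau_B\to0$. Then $M_\epsilon$, $p_0$, $p_1$, and all capacities in (2.2) are asymptotically equal to their predicted values. In particular, $C_\epsilon\to\lambda\ln2$ if the load tends to $1/2$. For *dense potentiation*, $k/L\to\infty$, we get
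$$zp_0\sim\Lambda,\qquad C^I_\epsilon\to\lambda,\qquad C^S_\epsilon\sim\lambda\,\mathrm{ld}(k/L).$$

Let $M^-$ be the largest integer with $\tau\le\tau_B-L^{-1/2}$, and $M^+$ the smallest with $\tau\ge\tau_B+L^{-1/2}$. At both values we have $\tau=\tau_B+o(1)$, $zp_0=\Theta(L)$, and $p_1=\Omega(1)$. Lemma A.1 shows that
$$p_1^z=o(q)\ \text{ for } M\le M^-,\qquad p_1^z/q\to\infty\ \text{ for } M=M^+ .\tag{2.4}$$

## 3. The dendritic potentials for decorrelated ensembles

**Definition 3.1.** *An ensemble is $d$-decorrelated if an address $\mathbf u$ drawn from it satisfies $\mathrm{pr}[V\subseteq\mathbf u]\le p^{|V|}$ for all sets $V$ of at most $d$ units.*

Since $|\mathbf u|=k$, equality holds for single units. The uniform ensemble is $d$-decorrelated for every $d$. A random block of any combinatorial $d$-design is $d$-decorrelated. So is a code with one active unit in each of $k$ equal groups, provided the active positions are uniform and $d$-wise independent.

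**Theorem 3.2.** *Let the ensemble be $d$-decorrelated with fixed $d\ge2$. Let $U$ be any fixed set of address units, and let $X$ be the number of its units that the pairs $1,\dots,M$ connect to a given content neuron. Assume $Mpq=\tilde O(1)$, $|U|p_0=\tilde O(1)$, and $p_1\ge1/L$. Let $X_B$ be binomial with parameters $|U|$ and $p_1$. Then, uniformly for all sets $F$ of integers,*
$$\big|\mathrm{pr}[X\in F]-\mathrm{pr}[X_B\in F]\big|=\tilde O\big(p\cdot\mathrm{pr}[X_B\in F]+p^{d-1}\big).\tag{3.1}$$
*Each fixed central moment of $X$ differs from that of $X_B$ by $\tilde O(p)$.*

Thus $d=2$ already controls all moments, while tail probabilities are controlled down to about $p^{d-1}$. Since $U$ and $F$ are arbitrary, (3.1) also applies to other thresholds and to cues with false units. The proof occupies the next two subsections.

### 3.1. A covering problem

In sections 3.1 and 3.2, $U$ is a set of arbitrary size $z$, and $B_1,\dots,B_M$ are independent copies of a random subset $B\subseteq U$. We write $p_0=1-p_1=(1-\pi)^M$ and assume, for all distinct $i,i'\in U$,
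$$\begin{gathered}\mathrm{pr}[i\in B]=\pi,\qquad \mathrm{pr}[i,i'\in B]\le\rho\pi,\qquad \pi\le\rho=O(m^{-\gamma}),\\ M\pi=\tilde O(1),\qquad zp_0=\tilde O(1).\end{gathered}\tag{3.2}$$
Let $Y$ be the number of units not covered by $B_1\cup\dots\cup B_M$.

Let $w_t$ be the average of $\mathrm{pr}[V\subseteq B]$ over the $t$-subsets $V\subseteq U$, with $w_t=0$ for $t>z$. This sequence is nonincreasing. Finally, put
$$a_s=(1-\pi)^{M-s},\qquad b_s(t)=p_B(t;z,a_s),\qquad b=b_0 .$$

**Lemma 3.3.** *Assume (3.2), fix $d\ge2$ and $c>0$, and let $w=w_d+\pi^d$. There is a constant $K$ such that the following holds with $b^*(y)=b(y)+\dots+b(y+K)$.*

*(a) For every set $F$ of nonnegative integers,*
$$\Big|\mathrm{pr}[Y\in F]-\sum_{y\in F}b(y)\Big|\le\tilde O\Big(\rho\sum_{y\in F}b^*(y)+Mw\Big)+m^{-c}.$$

*(b) The covering probability satisfies*
$$\Big|\mathrm{pr}[Y=0]-p_1^z-M\sum_{t\ge d}b_1(t)(w_t-\pi^t)\Big|\le\tilde O\big(\rho\,b^*(0)+\rho Mw\big)+m^{-c}.$$

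*(c) Each fixed central moment of $Y$ differs from that of $b$ by $\tilde O(\rho)$.*

*(d) If $p_1\ge1/L$, then $b^*(y)=\tilde O(b(y))$. If $z=\Omega(L)$, then $b^*(0)\le\tilde O(p_1^z)+m^{-c}$.*

For hetero-association we take $B_\mu=\mathbf u^\mu\cap U$ if the given neuron belongs to $\mathbf v^\mu$, and $B_\mu=\emptyset$ otherwise. Then
$$\pi=pq,\qquad\rho=p,\qquad w\le2qp^d.\tag{3.3}$$
Since $X=|U|-Y$, Theorem 3.2 follows from (a), (c), and (d) with $c=d$.

### 3.2. Proof of Lemma 3.3

We use the expansion of convolution powers due to Bergström [2], with unions of sets in place of sums. For signed measures on the subsets of $U$, define
$$(\alpha\alpha')(W)=\sum_{V\cup V'=W}\alpha(V)\alpha'(V'),\qquad\|\alpha\|=\sum_W|\alpha(W)| .$$
This product is commutative and associative, and $\|\alpha\alpha'\|\le\|\alpha\|\,\|\alpha'\|$. For $T\subseteq U$, let $\alpha_T$ be the image of $\alpha$ under $W\mapsto W\cap T$. Then $(\alpha\alpha')_T=\alpha_T\alpha'_T$.

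Let $\beta$ be the law of $B$. Let $\nu$ be the law of a set that contains each unit independently with probability $\pi$, and put $\Delta=\beta-\nu$. The covered set has law $\beta^M$, and the binomial approximation corresponds to $\nu^M$.

*Step 1: the size of $\Delta_T$.* Let $|T|=t$, and let $Z$ be the size of the intersection of a random set with $T$. Under both $\beta$ and $\nu$ we have $E\binom Z2\le\binom t2\rho\pi$. Hence sets with at least two elements contribute at most $2\binom t2\rho\pi$ to $\|\Delta_T\|$.

The two laws have the same single-unit probabilities. Therefore singletons contribute at most
$$E_\beta[Z;Z\ge2]+E_\nu[Z;Z\ge2]\le4\tbinom t2\rho\pi .$$
Since $\Delta_T$ has total mass zero, the empty set contributes at most as much as all other sets together. Thus
$$\|\Delta_T\|\le6|T|^2\rho\pi.\tag{3.4}$$

*Step 2: the expansion.* For fixed $D\ge1$, Lemma A.2 gives
$$\beta^M=\sum_{s=0}^{D-1}\binom Ms\Delta^s\nu^{M-s}+\Delta^D\sum_{i=0}^{M-D}\binom{M-1-i}{D-1}\beta^i\nu^{M-D-i}.\tag{3.5}$$
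Let $\eta$ be a probability measure, and let $T$ be the complement in $U$ of a set with law $\eta$. For every function $f$,
$$\sum_Wf(|U\setminus W|)\,(\Delta^s\eta)(W)=E\sum_{W\subseteq T}f(|T\setminus W|)\,\Delta_T^s(W).\tag{3.6}$$

*Step 3: the remainder and the moments.* Let $\eta=\beta^i\nu^{M-D-i}$, and let $V$ have fixed size $r$. By Bonferroni's inequality, a set with law $\beta$ or $\nu$ avoids $V$ with probability at most $1-r\pi+r^2\rho\pi$. Since $M\pi\rho\to0$,
$$\mathrm{pr}[V\subseteq T]\le(1-r\pi+r^2\rho\pi)^{M-D}\le(1+o(1))p_0^r .$$
So the $r$-th factorial moment of $|T|$ is at most $(1+o(1))(zp_0)^r$. All fixed moments of $|T|$ are therefore $\tilde O(1)$, uniformly in $i$.

The coefficients in the last sum of (3.5) add up to $\binom MD$. By (3.4) and (3.6), for $|f|\le1$ the remainder contributes at most
$$\binom MD\max_iE\big(6|T|^2\rho\pi\big)^D=\tilde O(\rho^D).\tag{3.7}$$

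For (c), take $D=1$ and $f(y)=(y-zp_0)^r$. In (3.6) we then have $|f|\le(|T|+zp_0)^r$, so the same argument gives an error $\tilde O(\rho)$. Both distributions have mean $zp_0$, and (c) follows.

For (a) and (b), let $f$ be the indicator of $F$. Fix $D\ge2$ with $\gamma D>c$, and let $K=dD$. Then (3.7) is $o(m^{-c})$. The term $s=0$ of (3.5) gives $\sum_{y\in F}b(y)$.

*Step 4: the terms with $1\le s<D$.* Now $\eta=\nu^{M-s}$. Thus $|T|$ has distribution $b_s$, and $T$ is uniform given its size. Split $\Delta_T=\Delta'+\Delta''$, where $\Delta'$ is the restriction to sets with fewer than $d$ elements.

The measure $(\Delta')^s$ is supported on sets with at most $K$ elements. It contributes to (3.6) only if $y\le|T|\le y+K$ for some $y\in F$. Including the factor $\binom Ms$, the contribution of $|T|=t$ is at most $b_s(t)(6t^2\rho M\pi)^s$. Let $t_0=6zp_0+L^2$.

- For $t\le t_0$ we have $b_s(t)\le(1-\pi)^{-st}b(t)\le2b(t)$ and $(6t^2\rho M\pi)^s=\tilde O(\rho)$.
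- For $t>t_0$ we have $b_s(t)\le(eza_s/t)^t\le2^{-t}$, so these terms add up to $o(m^{-c})$.

Thus $(\Delta')^s$ contributes at most $\tilde O\big(\rho\sum_{y\in F}b^*(y)\big)+o(m^{-c})$.

For the other part, telescoping and the union bound give
$$\|\Delta_T^s-(\Delta')^s\|\le s\|\Delta''\|\,\|\Delta_T\|^{s-1},\qquad \|\Delta''\|\le\sum_{V\subseteq T,\,|V|=d}\big(\mathrm{pr}[V\subseteq B]+\pi^d\big).$$
Given $|T|=t$, the last sum has mean $\binom tdw$. By (3.4), and because the fixed moments of $b_s$ are $\tilde O(1)$, this part contributes $\tilde O(\rho^{s-1}Mw)$. This proves (a).

For $F=\{0\}$ and $s=1$, the contribution of $\Delta''$ is exactly $M\sum_{t\ge d}b_1(t)(w_t-\pi^t)$. Keeping this term and using the preceding bounds for all others proves (b).

*Step 5: part (d).* If $p_1\ge1/L$, then $b(t+1)\le(zp_0/p_1)b(t)=\tilde O(b(t))$. If $p_1<1/L$, then $z\le2zp_0=\tilde O(1)$, and $b(t)\le z^tL^{t-z}$ for $t\le K$. For $z=\Omega(L)$ this is smaller than any fixed power of $1/m$. ∎

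### 3.3. A bound for finite networks

A simpler replacement argument gives a one-sided bound without any asymptotic assumption.

**Lemma 3.4.** *Suppose that $\mathrm{pr}[V\subseteq B]\le\mathrm{pr}[V\subseteq B']+\delta$ for all $V\subseteq U$. Then the probability that $M$ independent copies of $B$ cover $U$ exceeds the corresponding probability for $B'$ by at most $M\delta$.*

*Proof.* Replace the copies one at a time. Given the other $M-1$ sets, $U$ is covered exactly when the current set contains the set $V$ they leave uncovered. Hence each replacement lowers the probability by at most $\delta$. ∎

Following [10], let $p_{01,\mathrm{Wh}}$ be the hetero-associative error probability for independent address components and a cue of size $z$. Let $p_{01,\mathrm{Ph}}$ and $p_{01,\mathrm{Pa}}$ be the hetero- and auto-associative error probabilities for the uniform ensemble. For all parameter values, the lemma shows that every $d$-decorrelated ensemble has hetero-associative error
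$$p_{01}\le p_{01,\mathrm{Wh}}+Mqp^d .$$

In a symmetric network, the probabilities $\mathrm{pr}[V\subseteq B]$ with $|V|=r\ge1$ in the models Pa, Ph, and Wh are
$$p\prod_{i=1}^{r}\frac{k-i}{n-i}\ \le\ p\prod_{i=0}^{r-1}\frac{k-i}{n-i}\ \le\ p^{r+1}.$$
Taking $\delta=0$ proves the ordering $p_{01,\mathrm{Pa}}\le p_{01,\mathrm{Ph}}\le p_{01,\mathrm{Wh}}$ conjectured in [10, section 3.5]. Synaptic noise is covered too, since conditioning on it only removes units from $U$.

## 4. Storage capacity for hetero-association

The capacity of decorrelated ensembles is governed by the number
$$N_d:=\max\{m,\ (m/k)^d\}.$$

### 4.1. The probability of add-errors

**Lemma 4.1.** *Let the ensemble be $d$-decorrelated with fixed $d\ge2$. For all $1\le M\le M^+$,*
$$p_{01}\le(1+o(1))\Big(p_1^z+\frac{Mq}{N_d}\Big)+o(q).\tag{4.1}$$
*For $M=M^+$ we also have*
$$p_{01}\ge(1-o(1))p_1^z-o\Big(\frac{Mq}{N_d}\Big)-o(q).\tag{4.2}$$

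*Proof.* Condition on $\mathbf u^0$. Let $J=|\mathbf u\cap\mathbf u^0|$ for an independent address $\mathbf u$, and let $\xi=J/k$. Fix an integer $r\ge\max(d,4/\gamma)$. Averaged over the cue, $w_r$ equals $q\omega$, where
$$\omega=E\binom Jr\Big/\binom kr\le E\xi^r .$$
Definition 3.1 gives $\omega\le p^d$.

As in [1], we also use the variance of the overlap. Distinct units have nonpositive covariance, so $E\xi=p$ and $\mathrm{Var}\,\xi\le p/k=1/m$. If $\xi<\sqrt p$, then $\xi^r\le p^{r/2}\le m^{-2}$. Otherwise
$$\xi^r\le\xi^2\le\frac{(\xi-p)^2}{(1-\sqrt p)^2}.$$
Hence $\omega\le(1+o(1))/m$, and altogether
$$\omega\le(1+o(1))/N_d.\tag{4.3}$$

Suppose first that $zp_0\le L^2$, which includes the case $M=M^+$. Apply Lemma 3.3(b),(d) with $\pi=pq$, $\rho=p$, $c>1/\gamma$, and with $r$ in place of $d$. The explicit correction term lies between $-M\pi^r$ and $Mw_r$, and $M\pi^r=\tilde O(pq)=o(q)$. The error term is $\tilde O(p)(p_1^z+Mw_r)+o(q)$. Averaging over the cue and using (4.3) gives (4.1) and (4.2).

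If $zp_0>L^2$, keep only $z'=\lceil L^2/p_0\rceil\le z$ random units of the cue. This can only increase $p_{01}$. The preceding argument applies to the smaller cue, and $p_1^{z'}\le e^{-L^2}=o(q)$. This gives (4.1) again. ∎

### 4.2. The worst-case capacity

**Theorem 4.2.** *Assume (2.1) and fix $d\ge2$.*

*(i) Every $d$-decorrelated ensemble has $M_\epsilon\ge(1-o(1))\min\{M_B,\epsilon N_d\}$.*

*(ii) If $\limsup M_B/(\epsilon N_d)<1$, every $d$-decorrelated ensemble attains the binomial capacity.*

*(iii) Let $m$ and $k$ be powers of two, and let $d=2$ or $k\le\sqrt m$. Then some $d$-decorrelated ensemble has $M_\epsilon\le(1+o(1))\epsilon N_d$. The infimum over all $d$-decorrelated ensembles is*
$$\inf_{\mathcal E}M_\epsilon\sim\min\{M_B,\ \epsilon N_d\}.\tag{4.4}$$

*Proof.* Fix $\delta\in(0,1)$ and let $M=\min\{M^-,\lfloor(1-\delta)\epsilon N_d\rfloor\}$. By (2.4) and (4.1),
$$p_{01}\le(1-\delta+o(1))\epsilon q\le p_{01\epsilon}.$$
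Since $M^-\sim M_B$ and $\delta$ is arbitrary, (i) follows.

Under the hypothesis of (ii), a small enough $\delta$ gives $M=M^-$. Also $M^+=O(N_d)$, so (2.4) and (4.2) give $p_{01}/q\to\infty$ at $M^+$. Hence $M^-\le M_\epsilon<M^+$, which proves (ii).

For (iii), let $Q=m/k$. Label the address units by $\mathcal X\times\mathbb F_Q$ with $|\mathcal X|=k$. An address will be the graph of a random function $\psi:\mathcal X\to\mathbb F_Q$. Such an ensemble is $d$-decorrelated if any $d$ values of $\psi$ are independent and uniform. We use two standard families [8, 3].

- If $k\le\sqrt m$, take $\mathcal X\subseteq\mathbb F_Q$ and a uniform polynomial $\psi$ of degree less than $d$. Interpolation gives $d$-wise independence. There are $Q^d=N_d$ choices.
- If $d=2$ and $k>\sqrt m$, take $\mathcal X=\mathbb F_k$ and fix a surjective $\mathbb F_2$-linear map $\phi:\mathbb F_k\to\mathbb F_Q$. Let $\psi(x)=\phi(x_0x)+y_0$ with independent uniform $x_0\in\mathbb F_k$ and $y_0\in\mathbb F_Q$. For $x\ne x'$, the difference $\psi(x)-\psi(x')=\phi(x_0(x-x'))$ is uniform, and $\psi(x)$ is uniform given $x_0$. So the values are pairwise independent. There are $kQ=N_2$ choices.

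In both cases an interfering pair has address $\mathbf u^0$ and activates the given neuron with probability at least $q/N_d$. Thus $p_{01}\ge1-e^{-Mq/N_d}$, and
$$M_\epsilon\le-\frac{N_d}q\ln(1-p_{01\epsilon})\sim\epsilon N_d .$$

Finally, the uniform ensemble is $d'$-decorrelated for all $d'$, and $M_B=o(N_{d'})$ for a large enough constant $d'$. By (ii) it has $M_\epsilon\sim M_B$. Together with (i), these examples prove (4.4). ∎

### 4.3. The threshold in symmetric networks

**Theorem 4.3.** *Consider hetero-association in a symmetric network satisfying (2.1). Fix $\delta\in(0,1)$ and let*
$$k^*=\sqrt{\frac{n\ln n}{2\epsilon}} .$$

*(i) Every 3-decorrelated ensemble attains the binomial capacity.*

*(ii) If $k\ge(1+\delta)k^*$, every 2-decorrelated ensemble attains the binomial capacity. In particular, $C^I_\epsilon\to\lambda$ and $C^S_\epsilon\to\infty$.*

*(iii) Let $n$ and $k$ be powers of two with $k/\ln n\to\infty$ and $k\le(1-\delta)k^*$. Then some 2-decorrelated ensemble has $C^I_\epsilon\to0$ and $C^S_\epsilon\to0$. Nevertheless, for $M^-\le M\le M^+$, each fixed central moment of the potential of a unit outside $\mathbf v^0$ differs from the binomial one by $o(1)$.*

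*Proof.* We have $M_B=O(L/p^2)=o(p^{-3})$, so (i) follows from Theorem 4.2(ii).

For (ii), (2.3) gives $M_B\le n^2(\ln k)/k^2$ for large $n$. The right side decreases in $k$, and $\ln k^*\sim\frac12\ln n$. Hence
$$M_B\le(1+o(1))\frac{\epsilon n}{(1+\delta)^2}.$$
Since $N_2\ge n$, Theorem 4.2(ii) applies.

For (iii), take the ensemble of Theorem 4.2(iii) with $d=2$. At its capacity,
$$\tau\le(1+o(1))\,\epsilon\max\{1,k^2/n\}.$$
We have $C_\epsilon\le\tau\,\mathrm{ld}(n)/k$, $I(p_1)\ge\min(p_0,p_1)\ge p_0p_1$, and $\tau/p_1\le1+\tau$. Therefore
$$C^I_\epsilon\le C^S_\epsilon\le(1+\tau)\,e^\tau\,\frac{\mathrm{ld}\,n}{k}.$$
If $k\le\sqrt n$, then $\tau=O(1)$ and the right side vanishes. If $\sqrt n<k\le(1-\delta)k^*$, then $e^\tau\le n^{(1-\delta)/2}$ for large $n$, and it vanishes as well. The claim about moments follows from Theorem 3.2, since the mean potential is the same for all cues. ∎

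The loss is also visible for logarithmic activity. Along powers of two with predicted load tending to $1/2$, (4.4) gives a worst-case network capacity of $\lambda\min(\epsilon,\ln2)$ for $d=2$. For $\lambda=1$ and $\epsilon=0.01$, this is 0.01 bits per synapse, compared with 0.69 for $d=3$.

### 4.4. The correction to the binomial error probability

The ensembles of section 4.2 fail because addresses repeat. If the contents are not too sparse, strong overlap between the cue and a single other address is the only source of additional errors.

**Theorem 4.4.** *Assume (2.1) and $q\ge p^{2-\gamma}$, and let the ensemble be 2-decorrelated. Suppose that $p_1\ge1/L$, $zp_0\to\infty$, and $zp_0=\tilde O(1)$. Let $H=|\tilde{\mathbf u}\setminus\mathbf u|$ for an independent address $\mathbf u$. Then*
$$p_{01}=(1+o(1))\Big(p_1^z+Mq\,E\big[p_1^H;\ H\le z/2\big]\Big)+o(q).\tag{4.5}$$

*Proof.* Since $zp_0\ge1$, we have $Mpq\le L$. Apply Lemma 3.3(b),(d) with $d=2$ and (3.3). Both $M\pi^2$ and $\tilde O(\rho Mw)=\tilde O(p^2)$ are $o(q)$. Thus
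$$p_{01}=(1+o(1))p_1^z+Mq\,\mathrm{pr}[T\subseteq\mathbf u,\ |T|\ge2]+o(q),$$
where $T$ contains each cue unit independently with probability $a_1$. Given $H$, the last probability is $(1-a_1)^HG$. Here $G$ is the probability that a binomial variable with parameters $z-H$ and $a_1$ is at least 2.

Since $(1-a_1)/p_1=1-\pi a_1/p_1$ and $z\pi a_1/p_1\to0$, we have $(1-a_1)^H\sim p_1^H$ uniformly in $H$. For $H\le z/2$ also $G\to1$ uniformly. This yields the second term of (4.5).

For $H>z/2$, use $(1-a_1)^H\le p_1^{z/2}$ and $EG\le\binom z2a_1^2p^2=\tilde O(p^2)$. After multiplication by $Mq$, this range contributes at most
$$\tilde O\big(p\,p_1^{z/2}\big)\le p_1^z/L+\tilde O(p^2),$$
which is absorbed by the error terms. ∎

In a symmetric network this gives a sufficient condition that also holds below $k^*$. A 2-decorrelated ensemble attains the binomial capacity whenever $M_B\,\mathrm{pr}[H\le\delta z]\to0$ for some fixed $\delta>0$.

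Indeed, Markov's inequality for $\binom{z-H}2$ gives $\mathrm{pr}[H\le z/2]=O(p^2)$. At $M^-$ the correction in (4.5) is then at most $o(q)+O(qL\,p_1^{\delta z})=o(q)$. At $M^+$ it is nonnegative. So (2.4) gives $M^-\le M_\epsilon<M^+$.

The exponent 2 in the hypothesis on $q$ cannot be increased. Take $\lambda=1$, powers of two with $k\le\sqrt m$, and $q=\Theta(p^\alpha)$ with $2<\alpha<3$. In the construction of section 4.2, use independent polynomials of degree at most one on the two halves of $\mathcal X$. This ensemble is 2-decorrelated. Here $H=0$ with probability $p^4$, and otherwise $H\ge z/2-1$.

At $M=M^-$, the right side of (4.5) is therefore $o(q)+\tilde O(p^3+p\sqrt q)=o(p^2)$. But two different pairs can supply the two halves of the cue, so
$$p_{01}\ge\big(1-(1-qp^2)^{\lfloor M/2\rfloor}\big)^2=\Omega(p^2).$$
Thus the output noise $p_{01}/q$ diverges. This happens although $Mp^4\to0$, so that with high probability no other stored address shares more than $k/2+1$ units with the cue.

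## 5. Storage capacity for auto-association

For auto-association, a neuron learns only from addresses that contain it. Conditioning on this event uses up one order of decorrelation. Averaging over the neurons compensates for this loss when $d=3$, but not when $d=2$.

**Theorem 5.1.** *Consider auto-association under (2.1).*

*(i) Every 3-decorrelated ensemble has $M_\epsilon\ge M^-$ for large $n$. Hence $\tau(M_\epsilon)\ge\tau_B-o(1)$.*

*(ii) Let $n=Q^r$ and $k=Q^{r-1}$, with fixed $r\ge3$ and prime powers $Q\to\infty$. Put $\kappa=(1-e^{-\lambda})/\lambda<1$. Then some 2-decorrelated ensemble has $p_{01}\ge p^{\kappa+o(1)}$ at $M=M^-$, and*
$$\tau(M_\epsilon)\le\tau_B-\ln(1/\kappa)+o(1).$$

*Proof.* (i) Let $M=M^-$. Condition on $\mathbf u^0$, on the cue $U$, and on the unit $j\notin\mathbf u^0$. For an independent address $\mathbf u$, let $B=\mathbf u\cap U$ if $j\in\mathbf u$, and $B=\emptyset$ otherwise. Then $\pi_i:=\mathrm{pr}[i\in B]\le p^2$ and $\mathrm{pr}[i,i'\in B]\le p^3$.

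Enlarge $B$ to $B^+$ by adding each $i\in U$ independently with probability $(p^2-\pi_i)/(1-\pi_i)\le p^2$. This can only increase the covering probability. Each unit lies in $B^+$ with probability $\pi=p^2$, and
$$\mathrm{pr}[V\subseteq B^+]\le\sum_{W\subseteq V}\mathrm{pr}[W\subseteq B]\;p^{2|V\setminus W|}.$$
For $|V|=2$ this is at most $4p^3$, so (3.2) holds with $\rho=4p$. For $|V|=3$ it is at most $\mathrm{pr}[V\cup\{j\}\subseteq\mathbf u]+7p^5$. Moreover,
$$\sum_{j\notin\mathbf u^0}\mathrm{pr}[V\cup\{j\}\subseteq\mathbf u]\le k\,\mathrm{pr}[V\subseteq\mathbf u]\le kp^3 .$$
The average of $w_3$ over $j$ is therefore $O(p^4)$. Lemma 3.3(a),(d) with $d=3$, together with (2.4), gives
$$p_{01}\le(1+o(1))p_1^z+\tilde O(p^2)=o(p).$$
This proves (i).

(ii) Identify the units with the points of $\mathbb F_Q^r$. With probability $L^{-2}$ draw a uniform $k$-set, and otherwise draw a uniform affine hyperplane. In either case, two given points are contained with probability
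$$\theta=\frac{k(k-1)}{n(n-1)}\le p^2 ,$$
so the ensemble is 2-decorrelated. Three noncollinear points lie in the hyperplane with probability $\theta(k-Q)/(n-Q)\le\theta p$.

Fix $0\le\sigma<\ln(1/\kappa)$, and choose $M$ with $\tau=\tau_B-\sigma+o(1)$. Then $p_0\to0$ and $zp_0\sim e^\sigma\ln(1/p)$.

Condition on the event that $\mathbf u^0$ was drawn as a uniform set, and on $j$. The cue is then a uniform $z$-subset of the other $n-1$ points. Let $U$ contain one cue point from each line through $j$ that meets the cue. There are $(n-1)/(Q-1)$ lines through $j$, each with $Q-1$ further points. Hence
$$E|U|=\frac{n-1}{Q-1}\Big(1-\prod_{i=1}^{Q-1}\Big(1-\frac z{n-i}\Big)\Big)\sim k(1-e^{-\lambda})\sim\kappa z .$$

Let $B_\mu=\mathbf u^\mu\cap U$ if $\mathbf u^\mu$ was drawn as a hyperplane and contains $j$, and $B_\mu=\emptyset$ otherwise. A hyperplane through $j$ and a point of $U$ contains the whole line joining them. So $j$ fires whenever the $B_\mu$ cover $U$.

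Given $U$, (3.2) holds with $\rho=p$ and
$$\pi=(1-L^{-2})\theta=p^2\big(1-O(L^{-2})\big).$$
Since $Mp^2=O(L)$, we have $p_0':=(1-\pi)^M\sim p_0$. By Lemma 3.3(a) with $d=2$, the covering probability is at least $(1-p_0')^{|U|}-\tilde O(p)$. Jensen's inequality now yields
$$p_{01}\ge L^{-2}\Big((1-p_0')^{E|U|}-\tilde O(p)\Big)=p^{\kappa e^\sigma+o(1)}.$$
As $\kappa e^\sigma<1$, this exceeds $p_{01\epsilon}$. Taking $\sigma=0$ gives the first claim, and letting $\sigma$ approach $\ln(1/\kappa)$ gives the second. ∎

The ensemble in (ii) has $k\ge n^{2/3}$, so by Theorem 4.3(ii) it attains the binomial capacity for hetero-association. For auto-association at the same load, its output noise grows like a power of $n$. Meeting the error bound requires increasing $p_0$ by a factor of at least $1/\kappa-o(1)$, which is about 1.58 for $\lambda=1$. For independent pattern components, in contrast, the two error probabilities coincide [10, eq. 3.50].

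## 6. Conclusions

In the range (2.1), the binomial theory of pattern part retrieval needs much less than complete randomness. In symmetric networks it is enough that no pair or triple of units is active together more often than by chance. For example, for powers of two with $k\le\sqrt n$, graphs of quadratic polynomials attain the binomial capacity with only $3\,\mathrm{ld}(n/k)$ random bits per address.

The condition on triples cannot be dropped in general. For hetero-association, pairs suffice above $k^*$, and the examples for powers of two show that this threshold is exact. The same examples show that convergence of all central moments does not by itself certify a storage capacity. This does not contradict [10], whose capacity prediction for the uniform ensemble is confirmed in this range by Theorem 4.2.

Two questions remain open. I have not shown that Theorem 4.2(i) is tight for general $m$ and $k$. Nor have I determined the worst-case capacity when $d\ge3$, $k>\sqrt m$, and the contents are so sparse that $M_B>\epsilon N_d$. The latter case does not occur in symmetric networks.

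## Appendix A. Lemmas

**Lemma A.1.** *Under (2.1), the relations (2.4) hold.*

*Proof.* Let $g(\tau)=-\ln(1-e^{-\tau})=\sum_{i\ge1}e^{-i\tau}/i$ and $h=L^{-1/2}$. Then $p_1^z=e^{-zg(\tau)}$ and $zg(\tau_B)=\Lambda$. The series shows that $g$ is decreasing and that $g(\tau-h)\ge e^hg(\tau)$. Hence $p_1^z\le\exp(-e^h\Lambda)$ for $M\le M^-$, and $p_1^z\ge\exp(-e^{-h}\Lambda)$ for $M=M^+$. The claims follow because $e^{-\Lambda}\sim\epsilon q$ and $h\Lambda\to\infty$. ∎

**Lemma A.2** (Bergström's identity [2]). *If $\beta=\nu+\Delta$ in a commutative algebra with unit, then (3.5) holds, with terms $s>M$ omitted. The coefficients in its last sum add up to $\binom MD$.*

*Proof.* Expand the $M$ factors $\nu+\Delta$ from left to right, and stop as soon as $\Delta$ has been chosen $D$ times. Products with fewer than $D$ such choices give the first sum. If the $D$-th choice occurs at position $M-i$, the earlier ones can be placed in $\binom{M-1-i}{D-1}$ ways, and $i$ factors $\beta$ remain unexpanded. This gives the second sum. Its coefficients count the $D$-subsets of $\{1,\dots,M\}$ by their largest element. ∎
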